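# Iteratively Reweighted Nuclear Norm Minimization Reaches the Degrees-of-Freedom Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, concave penalties on singular values recover low-rank matrices from fewer measurements than the nuclear norm. Their standard solver, the Iteratively Reweighted Nuclear Norm (IRNN) algorithm of Lu, Tang, Yan and Lin, is a local descent method whose general guarantee is only stationarity. We show that local descent is enough for optimal recovery. To each penalty in a natural class we attach an explicit number $\alpha\in[2,6)$. We prove that IRNN, started at zero with a simple continuation rule, recovers any fixed $n\times n$ matrix of rank $r\ll n$ from $(\alpha+\varepsilon)rn$ Gaussian measurements. It converges linearly, does not need the rank, and is stable under arbitrary noise. The Logarithm penalty has $\alpha\le2.02$, and another explicit penalty has $\alpha=2$. In comparison, the nuclear norm needs about $6rn$ measurements, and $r(2n-r)$ are necessary for uniqueness.

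## 1. Introduction

We study the recovery of a matrix $M\in\mathbb R^{n\times n}$ of rank $r\geq1$ from $N$ measurements $b=\mathcal AM+e$ through the nonconvex problem
$$\min_X\ \lambda\gamma\sum_{i=1}^n\phi\big(\sigma_i(X)/\gamma\big)+\frac12\|\mathcal AX-b\|_2^2. \tag{1}$$
Here $\lambda$ sets the strength of the penalty and $\gamma$ its scale. Write $\omega=\phi'$. We make the following assumptions.

- **A1** $\phi(0)=0$. The function $\omega$ is convex and continuously differentiable on $[0,\infty)$, with $\omega(0)=1$ and $\omega(\infty)=0$.
- **A2** $\omega(t)\ge\sqrt{1+t^2}-t$ for all $t\geq0$.
- **A3** $\mathcal A$ has independent $\mathcal N(0,1/N)$ entries, and $M$ is fixed.

Thus $\phi$ is concave and increasing, and it grows at least logarithmically. Table 1 gives examples.

**Table 1.** Penalties and their thresholds $\alpha$, defined in (2).

| Penalty | Weight function $\omega(t)$ | $\alpha$ |
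|---|---|---|
| Smoothed $L_p$, $0<p<1$ | $(1+t/(1-p))^{p-1}$ | $<6$ (numerically $2.18$ at $p=1/2$) |
| Logarithm, $\log(1+t)$ | $1/(1+t)$ | $\le2.02$ |
| $\frac12(t\sqrt{1+t^2}-t^2+\operatorname{arsinh}t)$ | $\sqrt{1+t^2}-t$ | $2$ |

Two sample sizes frame the problem. If $N<r(2n-r)$, a continuum of rank-$r$ matrices almost surely has the same measurements as $M$. Nuclear norm minimization has its phase transition at $N\approx6rn$ when $r\ll n$ [1, 10]. Concave penalties are meant to close this gap.

Reweighting goes back to [6, 11]. Lu et al. [16] proposed IRNN for general concave penalties. They proved that it decreases the objective and that its limit points are stationary. Their experiments, run from zero with a decreasing $\lambda$, showed a clear gain over convex methods. Stationarity does not explain this gain, since a stationary point may be far from $M$.

Other guarantees for nonconvex formulations assume restricted strong convexity or restricted isometry [15, 17], which requires more measurements than the number of degrees of freedom. For a reweighted least squares method, recovery near that number was observed in [14], with a proof of local convergence. Recent global rates for reweighting concern the nuclear norm itself [13] or denoising [21].

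Another approach is approximate message passing (AMP). Romanov and Gavish [18] found numerically that AMP with a calibrated version of the optimal shrinker of [12] nearly reaches the limit. The last penalty in Table 1 has that shrinker as its proximal operator, up to scaling. However, AMP is not a descent method, and its success does not show that a solver of (1) avoids bad local minima.

In this work we analyze IRNN itself. We keep its update and only prescribe $\lambda$ and $\gamma$. **We prove that it recovers $M$ from $(\alpha+\varepsilon)rn$ measurements. This is within about one percent of optimal for the Logarithm penalty, and asymptotically optimal for the last penalty in Table 1.** To our knowledge, no descent method for a concave spectral penalty was known to work at this sample size.

The proof builds a chain of basins from $0$ to $M$ and shows that IRNN cannot leave it. AMP appears only as a tool for locating the basins, as it does for the LASSO in [3]. Applying a Gaussian comparison after conditioning on AMP is an idea of Celentano [7]; see also [8].

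## 2. Recovery by Concave Penalties

### 2.1. Threshold of a Concave Penalty

By A1 and A2, we have $-1\le\omega'\le0$ and $\omega^2+2t\omega\ge1$. The function $t+\omega(t)$ is convex and exceeds $1$ for $t>0$, so it is strictly increasing.

**Definition 1.** Let $\theta=\theta(t)\ge1$ solve $\theta+1/\theta=2(t+\omega(t))$. The threshold of $\phi$ is
$$\alpha=\sup_{t\ge0}\Big[2-\theta^{-2}+4\big(\omega(t)-\theta^{-1}\big)^2\Big]. \tag{2}$$

**Lemma 1.** *We have $2\le\alpha<6$. The Logarithm penalty has $\alpha\le2.02$, and the last penalty in Table 1 has $\alpha=2$.*

**Proof.** The bracket in (2) is continuous, is less than $6$, and tends to $2$. For the last penalty, $\omega=1/\theta$.

For the Logarithm, put $u=1+t$. The bracket minus $2$ equals $(2/u-3/\theta)(2/u-1/\theta)$. From $\theta+1/\theta=2(u-1+1/u)$ we get $u\le\theta\le2u$, and then $\theta\le2u-2+3/(2u)$. The product is positive only if $\theta>3u/2$. This forces $u>3$, and hence $\theta\le2u-3/2$. In that case the product is at most
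$$\frac{(\theta-4.5)(3\theta-1.5)}{\theta^2(\theta+1.5)^2}\le\frac{3(\theta-4.5)}{\theta^2(\theta+3)}\le\frac1{50}.$$
The last inequality is equivalent to $(\theta-6)^2(\theta+15)-6(\theta-6)+99\ge0$. ∎

### 2.2. IRNN with Continuation

The scale $\gamma$ decreases geometrically. The strength $\lambda$ follows the residual, as in the scaled Lasso [19]. Step 2 below is the IRNN update of [16] for problem (1).

> **Algorithm 1.** IRNN with continuation
>
> **Input:** $\mathcal A$, $b$, a scale $\gamma_0$, and constants $a>1$ and $\nu,h,\delta_*>0$.
>
> **Initialize:** $X=0$, $d=N/n$, $\mu=2\|\mathcal A\|_{\rm op}^2$.
>
> **For** stages $k=0,1,\dots$, set $\gamma=\gamma_k=\gamma_0\exp(-hk)$ and **repeat**
>
> 1. Set $\lambda=2a\,(\|\mathcal AX-b\|_2^2/d+\nu^2\gamma^2)^{1/2}$ and $w_i=\lambda\,\omega(\sigma_i(X)/\gamma)$.
> 2. Compute the SVD $X-\mathcal A^*(\mathcal AX-b)/\mu=U\operatorname{Diag}(y_i)V^T$. Replace $X$ by $U\operatorname{Diag}((y_i-w_i/\mu)_+)V^T$.
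>
> **until** the step has Frobenius norm at most $\delta_*\gamma\sqrt d/\mu$. **Output** $X_k=X$.

## 3. Convergence Analysis

**Theorem 1.** *Assume A1–A3 and let $\varepsilon>0$. There are constants $a,\nu,h,\delta_*,c,C$, depending only on $\phi$ and $\varepsilon$, with the following property. Suppose that*
$$(\alpha+\varepsilon)\,rn\le N\le cn^2,\qquad \gamma_0\ge C\|M\|_F.$$
*Then, with probability at least $1-C\log(\gamma_0/\sigma_r(M))\exp(-cn)$, the following holds for every noise vector $e$ and every $k$ with $\gamma_k\sqrt d\ge C\|e\|_2$:*

1. *$\|X_k-M\|_F\le\gamma_k\sqrt d$;*
2. *stage $k$ takes at most $Cn^2/N$ steps.*

*In particular, $X_k\to M$ linearly when $e=0$.*

### 3.1. Notation and Tools

We rescale the inner products to $\langle X,Y\rangle=\operatorname{tr}(X^TY)/d$ and $\langle u,v\rangle=u^Tv/d$, with norms $\|X\|$ and $|u|$. This changes neither $\mathcal A^*$ nor $\|\mathcal A\|_{\rm op}$. Put $\|Y\|_\sharp^2=d^{-1}\sum_{i\le\lceil d\rceil}\sigma_i(Y)^2$. Then $\sigma_{\lceil d\rceil}(Y)\le\|Y\|_\sharp\le\min(\|Y\|,2\|Y\|_{\rm op})$. For $Z$ of rank $O(d)$,
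$$|\langle Y,Z\rangle|\le C\|Y\|_\sharp\|Z\|,\qquad \|YZ\|\le C\|Y\|_\sharp\|Z\|_{\rm op}. \tag{3}$$

When eigenvalues are used, we identify $X$ with $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and divide traces by $2d$. This is an isometry. Ranks refer to the $n\times n$ form.

Constants $c,C$ depend only on $\phi$ and $\varepsilon$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $C'\exp(-c'n)$ once $d/n$ is small enough. The constants in this definition may also depend on stated tolerances, but not on $M$ or on the state $(\tau,\beta)$ introduced below. A quantity is $o(1)$ if it is w.h.p. below any fixed tolerance in absolute value.

A *standard* matrix or vector has independent $\mathcal N(0,1/n)$ entries. We use Gaussian concentration and the following classical facts [9].

- A standard matrix $W$ has $\|W\|_{\rm op}\le2+o(1)$. Averages of Lipschitz functions over its eigenvalues $\pm\sigma_i(W)$ are within $o(1)$ of their integrals against the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.
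- We have $\|\mathcal A\|_{\rm op}^2=(1+o(1))n/d$. By Chevet's inequality, w.h.p., for all $v$ and all $Z$ of rank $O(d)$,
$$\|\mathcal A^*v\|_\sharp\le C|v|,\qquad|\mathcal AZ|\le C\|Z\|. \tag{4}$$

We also use two published theorems.

**Gordon's comparison** (see [20]). Let $Z(s)$, $v(t)$ and $\psi(s,t)$ be continuous on compact index sets. Let $G_0$ and $g_0$ be an independent standard matrix and vector. Then, for every real $x$,
$$\mathbb P\Big(\min_s\max_t\,[\langle v,\mathcal AZ\rangle+\psi]<x\Big)\le2\,\mathbb P\Big(\min_s\max_t\,[\,|v|\langle G_0,Z\rangle+\|Z\|\langle g_0,v\rangle+\psi]\le x\Big).$$

**Browder's theorem** [5]. Let $Q\subset\mathbb R^2$ be compact and convex, and let $\Psi:[0,1]\times Q\to Q$ be continuous. Then $\{(s,x):\Psi(s,x)=x\}$ has a connected subset meeting both $s=0$ and $s=1$.

**Constants.** A number $s_0>1$ is fixed in Lemma 2. Set
$$\beta_0=\frac2{2+\varepsilon/2},\quad a^4=1+\Big(1-\frac1{s_0}\Big)^2,\quad\tau_0=\frac1{2a^2s_0},\quad K=\frac1{(1-\beta_0)\sqrt{a^2-1}},$$
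$$c_2=(1-\sqrt{\beta_0})^2,\quad c_3=\frac{(1-\beta_0)^2}{200}\min\{c_2,(aK)^{-2}\},\quad\nu=\min\Big\{\frac{\tau_0}K,\frac{c_3}{4a^2K}\Big\}.$$
Note that $2r/d\le2/(2+\varepsilon)<\beta_0$.

**The potential.** Define
$$F_\gamma(X)=\ell_\gamma(\mathcal AX-b)+R_\gamma(X),\quad\ell_\gamma(v)=\sqrt{|v|^2+\nu^2\gamma^2},\quad R_\gamma(X)=\frac{2a\gamma}d\sum_i\phi\Big(\frac{\sigma_i(X)}\gamma\Big).$$
Consider a step $X\to X^+$, and put $\ell=\ell_\gamma(\mathcal AX-b)$. By [16, Theorem 1], it decreases (1), with the current $\lambda=2a\ell$, by at least $\frac\mu4\|X^+-X\|_F^2$. Concavity of the square root then gives
$$F_\gamma(X)-F_\gamma(X^+)\ge\frac{\mu}{4\ell}\|X^+-X\|^2. \tag{5}$$

The function $R_\gamma+a\|X\|^2/\gamma$ is convex. The elements of $\partial R_\gamma(X)$ share singular vectors with $X$. Their singular values are $2a\omega(\sigma_i/\gamma)$ where $\sigma_i>0$, and are arbitrary in $[0,2a]$ elsewhere.

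Dividing $M,b,X$ by $\gamma$ reduces any scale to $\gamma=1$. We use these units until the proof of Theorem 1.

### 3.2. Shrinkage in Gaussian Noise

A *state* is a pair $(\tau,\beta)\in(0,\tau_0]\times[0,\beta_0]$. Put $T=(\tau^2+\nu^2/(1-\beta)^2)^{1/2}$. Then
$$\max(\tau,\nu)\le T\le a\max(\tau,K\nu),\qquad 2aT\le1/s_0. \tag{6}$$
Let $\eta$ be the odd function that vanishes on $[0,2aT]$ and satisfies $\eta(t+2aT\omega(t))=t$. Its slopes lie in $[0,L]$, where $L=1/(1-2aT)\le C$. It acts on singular values, and
$$S\in\partial R_1(X)\iff X=\eta(X+TS). \tag{7}$$

Let $w(y)=y-\eta(\tau y)/\tau$ be the amount of shrinkage in units of $\tau$. For $\theta>1$, put
$$y=\theta+\theta^{-1},\quad x=y-w(y),\quad q=w(y)-2/\theta,\quad\kappa=2aT|\omega'(\tau x)|.$$
Define $\mathsf R(\theta)=2-\theta^{-2}+q^2$ for $\theta>1$, and $\mathsf R(\theta)=\theta^2$ for $\theta\le1$.

**Lemma 2.**

1. *We have $q\ge0$, that is, $x\le\theta-1/\theta$.*
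2. *If $\tau\ge K\nu$, then $q\kappa/(1-\kappa)\le2/\theta$.*
3. *If $s_0$ is close enough to $1$, then $\mathsf R\le\alpha+\varepsilon/2$ whenever $\tau=\tau_0$.*

**Proof.** Put $a'=aT/\tau\geq1$, $s=1/(2aT)\ge s_0$ and $t=\tau x$. For $y\ge2a'$ we have $x=2a'st$ and $w=2a'\omega(t)$. For $y<2a'$ we have $x=0$.

(1) If $x>0$, then $y^2-x^2=4a'^2(2st\omega+\omega^2)\ge4$. Also $y^2-4=(\theta-1/\theta)^2$.

(2) The claim is equivalent to $\kappa w\theta\le2$. The left side increases with $y$ while $y\le2a'$, so we may assume $y\ge2a'$. Put $P=\omega|\omega'|$, and assume $P>0$.

We must show that $\theta\le\bar\theta:=s/(a'P)$. By (6), $a'\le a^2\le s_0$, so $\bar\theta\ge1$. It therefore suffices to show $y\le\bar\theta+1/\bar\theta$, which reads
$$a'^2\big(2tP+2\omega P/s-P^2/s^2\big)\le1.$$
Convexity of $\omega$ gives $tP\le\omega(1-\omega)$. The last two terms increase with $P\in[0,\omega]$. Hence the parenthesis is at most
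$$2\omega-\omega^2\big(1+(1-1/s)^2\big)\le\big(1+(1-1/s)^2\big)^{-1}\le a^{-4}.$$

(3) Let $w_0(y)=2\omega(t)$ when $y=2(t+\omega(t))$, and let $w_0=2$ on $(0,2]$. This function is continuous, bounded and nonincreasing. It is therefore uniformly continuous in $\log y$.

At $\tau=\tau_0$ we have $a's=a^2s_0$. Since $y\le2a's(t+\omega(t))$, we get $w(y)\le a^2w_0(y/(a^2s_0))$. The right side tends to $w_0(y)$ uniformly as $s_0\to1$. Now use $q\ge0$ and (2). ∎

We fix $s_0$ as in part (3).

For a bounded function $f$ on $\mathbb R^2$, define an operator on $2n\times2n$ matrices by
$$f[Y,Y']Z=\sum_{i,j}f(y_i,y_j')P_iZP_j'.$$
Here $y_i,P_i$ and $y'_j,P'_j$ are the eigenvalues and spectral projectors of $Y$ and $Y'$. This operator is self-adjoint, and its eigenvalues are values of $f$.

Let $\Lambda(y,y')=(\eta(y)-\eta(y'))/(y-y')$. On the diagonal use $\eta'$, with the value $0$ at $\pm2aT$. Multiplying by $P_i$ on the left and $P_j'$ on the right verifies the identity
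$$\eta(Y)-\eta(Y')=\Lambda[Y,Y'](Y-Y'),\qquad0\preceq\Lambda[Y,Y']\preceq L. \tag{8}$$
Thus $\|\eta(Y)-\eta(Y')\|^2\le L\langle Y-Y',\eta(Y)-\eta(Y')\rangle$. By (3),
$$\|\eta(Y)-\eta(Y')\|\le C\|Y-Y'\|_\sharp\quad\text{if both images have rank }O(d). \tag{9}$$

For a matrix $W$, put
$$Y^\circ=M+\tau W,\qquad\Phi(W)=(M-\eta(Y^\circ))/\tau,\qquad t_1=(1+3a)T/2.$$
Note that $(1+a)T<t_1<2aT$. If $\|W\|_{\rm op}\le1+a$, Weyl's inequality shows that $\sigma_{r+1}(Y^\circ)\le(1+a)T$ and
$$\|Y-Y^\circ\|_\sharp\le(a-1)\nu/2\ \Longrightarrow\ Y\text{ has at most }2d\text{ singular values above }t_1. \tag{10}$$

For standard $W$, the Jacobian $J$ of $\eta:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ at $Y^\circ$ exists almost surely and acts as $\Lambda[Y^\circ,Y^\circ]$. Define
$$\mathsf M=\mathbb E\|\Phi(W)\|^2,\qquad\mathsf B=\mathbb E\operatorname{tr}J/N=-\mathbb E\langle W,\Phi(W)\rangle.$$
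The last equality is Gaussian integration by parts. A state is *calibrated* if $\mathsf M=1$ and $\mathsf B=\beta$.

**Lemma 3.**

1. *We have $\operatorname{tr}J/N=\mathsf B+o(1)$. For $p=1,2$, both $\operatorname{tr}J^p/N$ and its expectation are at most $2r/d+o(1)$.*
2. *Suppose the state is calibrated. Take a fixed number of independent standard matrices $G_i$, and put $W_x=\sum x_iG_i$. Uniformly over unit vectors $x,x'$,*
$$\|\Phi(W_x)\|=1+o(1),\qquad\langle W_{x'},\Phi(W_x)\rangle=-\beta x^Tx'+o(1),$$
$$\|\Phi(W_x)-\Phi(W_{x'})\|\le\sqrt{\beta_0}\,\|x-x'\|_2+o(1).$$

**Proof.** (1) Let $y_i$ and $x_i$ be the singular values of $Y^\circ/\tau$ and $\eta(Y^\circ)/\tau$. The eigenvalues of $J$ are $\eta'(\tau y_i)$ and $(x_i\pm x_j)/(y_i\pm y_j)$ for $i<j$. W.h.p., those with all indices above $r$ vanish. Those with all indices at most $r$ contribute $O(r^2)=o(N)$.

By Weyl's inequalities, the values $\pm y_j$ with $j>r$ follow the semicircle law up to $o(1)$. For $y=\theta+1/\theta\ge2a$,
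$$\int\frac{d\mu_{\rm sc}(t)}{y-t}=\frac1\theta,\qquad\int\frac{d\mu_{\rm sc}(t)}{(y-t)^2}=\frac1{\theta^2-1}.$$
The functions $y^p(y-t)^{-p}$ are uniformly Lipschitz on $|t|\le1+a$. Write $y_i=\vartheta_i+1/\vartheta_i$, and sum over the at most $r$ indices with $x_i>0$. We obtain
$$\frac{\operatorname{tr}J}N=\frac2d\sum\frac{x_i}{\vartheta_i}+o(1),\qquad\frac{\operatorname{tr}J^2}N=\frac2d\sum\frac{x_i^2}{\vartheta_i^2-1}+o(1).$$
Every summand is at most $1$ by Lemma 2(1). The first expression on the right is a $C$-Lipschitz function of $W$ in the norm $\|\cdot\|$, so it concentrates. Exceptional events are negligible in expectation because $\operatorname{tr}J^p\le Cn^2$.

(2) First fix $x,x'$. The map $\Phi$ is $L$-Lipschitz, so both norms concentrate. Expand in Hermite polynomials and use $1-\varrho^j\le j(1-\varrho)$ with $\varrho=x^Tx'$. This gives
$$\mathbb E\|\Phi(W_x)-\Phi(W_{x'})\|^2\le\|x-x'\|_2^2\ \mathbb E\operatorname{tr}J^2/N.$$

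The inner product has mean $-\beta x^Tx'$. By (3), it is $C$-Lipschitz on the event where $\|W_x\|_{\rm op},\|W_{x'}\|_{\rm op}\le1+a$ and $\|\Phi(W_x)\|\le2$. A Lipschitz extension from this event concentrates, and has the same mean up to $o(1)$.

Finally, a finite net gives $\sup_x\|W_x\|_{\rm op}\le2+o(1)$. By (9), all three quantities are then Lipschitz in $x,x'$. Another finite net gives uniformity. ∎

The function $\Lambda$ is discontinuous at $\pm(2aT,2aT)$, so we need a continuous majorant. Let $\tilde\Lambda$ be the divided difference of the $C^1$ function whose derivative is $1/(1-2aT|\omega'(|\eta(y)|)|)$. This derivative is at least $\eta'$.

Fix a continuous even function $\chi$ of $(y/T,y'/T)$ with values in $[0,1]$. We take it equal to $1$ near the two discontinuities and supported in $t_1\le|y|,|y'|\le3aT$. Put
$$\Lambda^+=(1-\chi)\Lambda+\chi\tilde\Lambda\ \ge\ \Lambda.$$
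Both $\Lambda^+$ and $(1-\chi)\Lambda$ are continuous. They tend to $1$ at infinity, because $\omega$ and $\omega'$ tend to $0$. As $T$ varies, they form compact families in the supremum norm.

The risk formula in the next lemma is known for fixed rank [4, 12]. We need it uniformly in the rank and the spectrum.

**Lemma 4.** *Put $\theta_l=\sigma_l(M)/\tau$. For $\tau$ bounded below by any fixed positive number,*
$$\mathsf M=\frac1d\sum_{l\le r}\mathsf R(\theta_l)+o(1).$$
*If the state is calibrated and $\tau\ge K\nu$, then w.h.p., for a constant $c_1>0$,*
$$\langle\Phi,\Lambda^+[Y^\circ,Y^\circ]\Phi\rangle\le1-c_1. \tag{11}$$

**Proof.** Use units of $\tau$. Then $Y^\circ=W+U\Theta U^T$, where $U$ has $2r$ orthonormal columns and $\Theta=\operatorname{Diag}(\pm\theta_l)$. W.h.p., $\Phi=w(Y^\circ)-w(W)$. This matrix has rank $O(r)$ and bounded operator norm.

Consider the same objects in a model on $L^2(\mu_{\rm sc})$. There $W$ is multiplication by the variable, $U$ is the constant function $1$, and $\Theta=\theta$. The model $\Phi$ has rank at most two. Let $I_\theta(f)=\operatorname{tr}(\Phi\,f[Y^\circ,Y^\circ]\Phi)$ in the model. We claim that, for $f=1$ and $f=\Lambda^+$,
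$$\langle\Phi,f[Y^\circ,Y^\circ]\Phi\rangle=\frac1d\sum_lI_{\theta_l}(f)+o(1). \tag{12}$$

By Stone–Weierstrass, it suffices to compare traces $\operatorname{tr}(\Phi\,p_1(Y^\circ)\,\Phi\,p_2(Y^\circ))$, where each $p_i$ is $1$ or a function $(t-z)^{-1}$ with $z\notin\mathbb R$. In the second $\Phi$, approximate $w$ uniformly by a linear combination of such resolvent functions. Then do the same, more finely, in the first $\Phi$. Each time another factor has rank $O(r)$. So the error is an arbitrarily small multiple of $r$, both for the matrices and for the sum of models. By compactness, finitely many approximations serve all states.

With $R=(W-z)^{-1}$, we have
$$(Y^\circ-z)^{-1}=R-RU(\Theta^{-1}+U^TRU)^{-1}U^TR.$$
Each trace is now the trace of a fixed polynomial in these $2r\times2r$ inverses and in matrices $U^Tp(W)U$, where $p$ is a product of resolvent functions.

By orthogonal invariance, $\mathbb Ep(W)$ is a multiple of the identity. Concentration and a net of size $\exp(Cr)$ give $U^Tp(W)U=(\int p\,d\mu_{\rm sc})I+o(1)$ in operator norm. The inverses are bounded uniformly in $\Theta$, since $\int(t-z)^{-1}d\mu_{\rm sc}$ is not real. After these replacements all matrices are diagonal, and their entries are the model expressions at $\pm\theta_l$. The two signs contribute equally for even $f$. This proves (12).

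We next compute in the model. Let $\mu_\theta$ be the spectral measure of the vector $1$ for $Y^\circ$. The resolvent formula gives
$$\int\frac{d\mu_\theta(t)}{z-t}=\frac1{s-\theta},\qquad z=s+\frac1s,\quad|s|>1.$$
For $\theta\le1$ this measure lives on $[-2,2]$. Then $I_\theta(1)=\theta^2$ and $I_\theta(\Lambda^+)=0$.

For $\theta>1$ it also has an atom of mass $1-\theta^{-2}$ at $y=\theta+1/\theta$. Subtracting the pole gives
$$\int_{[-2,2]}\frac{d\mu_\theta(t)}{y-t}=\frac1{\theta(\theta^2-1)}.$$
The operator $\Phi$ is $\theta UU^T$ minus $x$ times the eigenprojector at $y$. So $I_\theta(f)$ is the integral of $f$ against $\theta^2\mu_\theta\otimes\mu_\theta$, with the mass at $(y,y)$ replaced by $q^2$. This gives $I_\theta(1)=\mathsf R(\theta)$. The formula for $\mathsf M$ follows by concentration of $\|\Phi\|$.

For $|t|\le2$ we have $\Lambda^+(y,t)=x/(y-t)$. Also $\Lambda^+(y,y)\le1/(1-\kappa)$. When $\tau\ge K\nu$, Lemma 2 therefore yields
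$$I_\theta(1-\Lambda^+)\ge\frac1{\theta^2}+\frac{2q}\theta-\frac{q^2\kappa}{1-\kappa}\ge\frac1{\theta^2}.$$
In this range $\mathsf R\le C$. Since $w(\infty)=0$, we also have $\mathsf R\le2+\varepsilon/2$ outside a fixed interval $(1,C]$. As $\mathsf M=1$ and $d\ge(2+\varepsilon)r$, at least $cd$ of the $\theta_l$ lie in that interval. Now (12) gives (11). ∎

Let $\Pi$ be the spectral projector of $Y^\circ$ on $\{|y|\ge t_1\}$. Given $W$, call a matrix $V$ *$\delta$-typical* if
$$\|V\|_{\rm op}\le3,\quad\langle V,JV\rangle\le\beta+\delta,\quad\|JV\|^2\le\beta_0,\quad|\langle\Phi(W),JV\rangle|\le\delta,\quad\|\Pi V\Pi\|\le\delta.$$
These matrices form a compact symmetric set.

Suppose the state is calibrated and $W$ is standard. Then w.h.p. all unit combinations of a fixed number of further independent standard matrices are $\delta$-typical. To see this, condition on $W$. The quadratic forms concentrate by Lemma 3(1) and Bernstein's inequality, and their cross terms are $o(1)$. The last two quantities concentrate and have second moments $O(1/N)$ and $O(r^2/N)$.

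**Lemma 5.** *Let $\|W\|_{\rm op}\le1+a$ and $\|Y-Y^\circ\|_\sharp,\|Y'-Y^\circ\|_\sharp\le\delta$. The following quantities tend to zero uniformly as $\delta\to0$.*

1. *$\|(f[Y,Y']-f[Y^\circ,Y^\circ])Z\|$, where $f\in\{\chi,(1-\chi)\Lambda,\Lambda^+\}$ and $Z$ has rank $O(d)$ and bounded operator norm.*
2. *$\|\Lambda[Y,Y']V-JV\|$, where $V$ is $\delta$-typical.*

**Proof.** (1) By uniform approximation, we may take $f$ to be a constant plus a smooth compactly supported function. Fourier inversion writes $f[Y,Y']Z$ as an integral of $\exp(isY)Z\exp(itY')$. By Duhamel's formula and (3), replacing $Y$ and $Y'$ by $Y^\circ$ changes this integrand by at most $C(|s|+|t|)\delta$.

(2) Write $V=\Pi^\perp V\Pi^\perp+Z$. Let $Q$ be the spectral projector of $Y$ on $\{|y|>2aT\}$. It has rank $O(d)$ by (10). The spectral gap gives
$$\|Q\Pi^\perp\|\le\frac{\|Q(Y-Y^\circ)\|}{2aT-t_1}\le C\delta,$$
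and likewise for $Y'$. Since $\Lambda$ vanishes on $[-2aT,2aT]^2$, the image of $\Pi^\perp V\Pi^\perp$ has norm at most $C\delta$.

On $Z$, part (1) handles $(1-\chi)\Lambda$. The remaining part has norm at most $L\|\chi[Y,Y']Z\|$. By part (1), this is close to $L\|\chi[Y^\circ,Y^\circ]Z\|\le L\|\Pi V\Pi\|$. The same estimates apply when $Y=Y'=Y^\circ$. ∎

### 3.3. A Basin at Every Scale

Fix a calibrated state and a deterministic rank-one matrix $E_0$ with $\|E_0\|=1$. For the purposes of the proof, run AMP from $H_0=\tau E_0$ and $z_{-1}=0$:
$$z_j=\mathcal AH_j+\beta z_{j-1},\quad Y_j=M-H_j+\mathcal A^*z_j,\quad H_{j+1}=M-\eta(Y_j). \tag{13}$$
Put $\hat Y=Y_m$ and $\hat X=\eta(\hat Y)$.

**Lemma 6.** *For every $\delta>0$ there is $m$, independent of the state, such that the following holds w.h.p. Each $Y_j$ with $j\le m$ has at most $2d$ singular values above $t_1$. Moreover, there are a unit vector $u$, a unit matrix $E$ of rank at most $3d$, and a matrix $W$ with $\|W\|_{\rm op}\le1+a$, with these properties.*

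1. *Each of the following quantities is at most $\delta$:*
$$\|H_{m+1}-\tau E\|,\quad|z_m-\tau u|,\quad|\mathcal AH_{m+1}-\tau(1-\beta)u|,\quad\|\hat Y-\hat X-\mathcal A^*z_m\|,$$
$$\|\hat Y-Y^\circ\|_\sharp,\quad\|E-\Phi(W)\|,\quad\|\mathcal A^*u-W-E\|,\quad|\langle W,E\rangle+\beta|.$$
2. *If $\tau\ge K\nu$, then $W$ satisfies (11).*
3. *Let $P$ project onto $u^\perp$, and write $\Delta_\perp=\Delta-\langle E,\Delta\rangle E$. For every $\Delta$ there is a $\delta$-typical $V$ with*
$$|P\mathcal A\Delta|\ge\|\Delta_\perp\|-\langle V,\Delta\rangle-\delta\|\Delta\|. \tag{14}$$

**Proof.** First, we expose $\mathcal A$ along the queries in (13), as in [2]. Orthonormalize the successive $H_j$ into matrices $Z_i$, and the successive $z_j$ into vectors $v_i$. If a query is dependent on earlier ones, add any new direction. Let $P_Z,P_v$ project onto the final spans.

Given the past, $\mathcal A$ restricted to the unexplored subspaces is still Gaussian. So each query reveals a fresh standard vector $g_i$ or matrix $G_i$, projected away from the directions already queried on the other side. The discarded coefficients are $\mathcal N(0,1/N)$. On an enlarged probability space, therefore,
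$$\mathcal A=\zeta+\xi^*+P_v^\perp\tilde{\mathcal A}P_Z^\perp+o(1),\quad\zeta Z=\sum\langle Z_i,Z\rangle g_i,\quad\xi v=\sum\langle v_i,v\rangle G_i. \tag{15}$$
The error is in operator norm. The $g_i$, the $G_i$ and the copy $\tilde{\mathcal A}$ of $\mathcal A$ are independent. The queries depend only on the $g_i$ and $G_i$. Also $\zeta^*\zeta=P_Z+o(1)$.

Second, we show by induction that
$$\|H_j\|=\tau+o(\tau),\qquad z_j=\zeta H_j+o(\tau).$$
This holds for $j=0$ because $\xi^*E_0=o(1)$. Suppose it holds for $j$. Let $x_j$ be the coordinate vector of $z_j/|z_j|$ in the basis $(v_i)$. By (15), $\mathcal A^*z_j=\xi z_j+H_j+o(\tau)$. Hence
$$\|Y_j-M-\tau W_{x_j}\|_\sharp=o(\tau).$$
Now (10) bounds the number of large singular values, and (9) gives $H_{j+1}=\tau\Phi(W_{x_j})+o(\tau)$. The error has rank $O(d)$. By (3) and Lemma 3(2), $\|H_{j+1}\|=\tau+o(\tau)$ and $\xi^*H_{j+1}=-\beta z_j+o(\tau)$. Substituting (15) into (13) completes the induction.

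Lemma 3(2) also gives $\|H_{j+1}-H_j\|\le\sqrt{\beta_0}\,\|H_j-H_{j-1}\|+o(\tau)$. Thus $\|H_{m+1}-H_m\|/\tau$ is as small as desired for large $m$.

Take a sufficiently fine deterministic finite net of the coordinate sphere, and let $x$ be its point nearest to $x_m$. Put
$$u=\sum_ix_iv_i,\qquad W=\xi u=W_x,\qquad E=H_m/\|H_m\|,$$
where the sum uses the coordinates of $x$. The estimates above give part (1). They also give $|u-\zeta E|\le\delta'$ for any prescribed $\delta'$. A union bound over the net gives part (2).

Third, condition on the $g_i$ and $G_i$. Apply Gordon's comparison to $\tilde{\mathcal A}$ in
$$\min_{\|\Delta\|=1}\ \max_{|v|=1,\,v\perp u}\Big[\langle P_v^\perp v,\tilde{\mathcal A}P_Z^\perp\Delta\rangle+\langle v,\zeta\Delta\rangle+\langle\xi v,\Delta\rangle-\|\Delta_\perp\|+\max_{V\ \delta\text{-typical}}\langle V,\Delta\rangle\Big].$$
In the comparison problem, the first three terms become
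$$\big\langle v,\ \zeta\Delta+\|P_Z^\perp\Delta\|g_0\big\rangle+\big\langle\xi v+|P_v^\perp v|G_0,\ \Delta\big\rangle+o(1).$$
The first inner product has maximum $\|\Delta_\perp\|+O(\sqrt{\delta'})+o(1)$ over $v$. Indeed, $g_0$ and the $g_i$ are almost orthonormal, and $|u-\zeta E|\le\delta'$.

The matrix in the second inner product is a unit combination of $G_0$ and the $G_i$. Since $v\perp u$, its coefficient vector is orthogonal to $x$. By a union bound over the net, all such matrices are w.h.p. $\delta$-typical, and so are their negatives. The comparison value therefore exceeds $-\delta/2$ w.h.p. Averaging over the conditioning and using (15) proves (14). ∎

**Definition 2.** Fix constants $c_0,\delta_0\in(0,1]$ and $C$. A matrix $\hat X$ is a *$\delta$-anchor* at scale $1$ if it has the following properties.

- It satisfies $\operatorname{rank}\hat X\le2d$ and $\|\hat X-M\|\le1/2$.
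- Whenever $|\log\gamma|\le\delta$, $|e|\le\delta$, $\|\Delta\|\le\delta_0$ and $G\in\partial F_\gamma(\hat X+\Delta)$,
$$\langle G,\Delta\rangle\ge-4\|\Delta\|^2-C\delta, \tag{16}$$
$$\langle G,\Delta\rangle\ge c_0\|\Delta\|^2-C\delta\qquad\text{if also }\|G\|\le\delta_0. \tag{17}$$

Anchors at other scales are defined by rescaling.

**Theorem 2.** *The constants $c_0,\delta_0,C$ can be chosen so that the following holds for every sufficiently small $\delta$.*

1. *For each calibrated state, the matrix $\hat X$ of Lemma 6 is w.h.p. a $\delta$-anchor.*
2. *W.h.p., $M$ itself is a $\delta$-anchor at every scale $\gamma\le\sigma_r(M)/n^3$.*

**Proof.** Take $\delta\le\delta_0^2$, write $X=\hat X+\Delta$, and put $\ell=\ell_1$. We first reduce to $\gamma=1$ and $e=0$.

Convexity of $\omega$ gives $t|\omega'(t)|\le\min(t,1)$. Also $\sum_i\min(\sigma_i(X),1)^2\le3d$. Changing $\gamma$ to $1$ therefore changes a subgradient of $R_\gamma$ by $O(\delta)$ in $\|\cdot\|$. Changing $(\gamma,e)$ to $(1,0)$ changes $\nabla\ell_\gamma(\mathcal AX-b)$ by $O(\delta)$. We include these errors below.

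*Part (1).* Put $v^\circ=-\tau(1-\beta)u$. Then $\ell(v^\circ)=T(1-\beta)$ and $\nabla\ell(v^\circ)=-\tau u/T$. By (7), $\hat S=(\hat Y-\hat X)/T$ lies in $\partial R_1(\hat X)$. By Lemma 6(1), for some $S\in\partial R_1(X)$,
$$G=\mathcal A^*\big[\nabla\ell(v^\circ+\mathcal A\Delta)-\nabla\ell(v^\circ)+O(\delta)\big]+S-\hat S+O(\delta). \tag{18}$$

Let $B=\langle\nabla\ell(v^\circ+\mathcal A\Delta)-\nabla\ell(v^\circ),\mathcal A\Delta\rangle$. The function $\ell$ is convex, and strongly convex near $v^\circ$. So $B\ge c\min(|\mathcal A\Delta|^2,|\mathcal A\Delta|)$, and
$$\langle G,\Delta\rangle\ge(1-C\delta)B+\langle S-\hat S,\Delta\rangle-C\delta. \tag{19}$$
Weak convexity gives $\langle S-\hat S,\Delta\rangle\ge-2a\|\Delta\|^2$. This proves (16).

Now suppose $\|G\|\le\delta_0$. Then (19) gives $|\mathcal A\Delta|\le C\delta_0$. Put $Y=X+TS$, so that $X=\eta(Y)$. By (18) and (4), $\|Y-\hat Y\|_\sharp\le C\delta_0$. Hence $\operatorname{rank}X\le2d$ by (10), and Lemma 5 applies to $\Lambda:=\Lambda[Y,\hat Y]$.

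Below, $\delta_1$ denotes quantities that tend to zero with $\delta_0$. Let $V$ be given by (14), and put $\rho=\|\Delta_\perp\|$. By Lemma 5(2),
$$\langle V,\Lambda V\rangle\le\beta+\delta_1,\quad\|\Lambda V\|\le\sqrt{\beta_0}+\delta_1,\quad|\langle E,\Lambda V\rangle|\le\delta_1. \tag{20}$$

The Hessian of $\ell$ at $v^\circ$ has eigenvalue $1/\ell(v^\circ)$ on $u^\perp$ and $\nu^2/\ell(v^\circ)^3$ along $u$. Hence
$$TB\ge(1-C\delta_0)\Big[\frac{|P\mathcal A\Delta|^2}{1-\beta}+\frac{\nu^2}{T^2}\langle u,\mathcal A\Delta\rangle^2\Big].$$
The bracket is at most $C\|\Delta\|^2$ by (4). By (14),
$$\frac{|P\mathcal A\Delta|^2}{1-\beta}\ge2\rho|P\mathcal A\Delta|-(1-\beta)\rho^2\ge(1+\beta)\rho^2-2\rho\langle V,\Delta\rangle-2\delta\|\Delta\|^2.$$

For the penalty term, $T\langle S-\hat S,\Delta\rangle=\langle Y-\hat Y,\Delta\rangle-\|\Delta\|^2$. Put
$$Z=Y-\hat Y-\rho V,\qquad Q=\langle Z,\Lambda Z\rangle,\qquad D=\Lambda Z.$$
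By (8), $D=\Delta-\rho\Lambda V$ and
$$\langle Y-\hat Y,\Delta\rangle-2\rho\langle V,\Delta\rangle=Q-\rho^2\langle V,\Lambda V\rangle.$$
Insert these relations into (19). The terms $\beta\rho^2$ cancel by (20), which leaves
$$T\langle G,\Delta\rangle\ge Q-\langle E,\Delta\rangle^2+\frac{\nu^2}{T^2}\langle u,\mathcal A\Delta\rangle^2-\delta_1\|\Delta\|^2-C\delta. \tag{21}$$
From (8) and (20), we also have
$$Q\ge(1-2aT)\|D\|^2,\qquad\|D\|^2\ge\langle E,\Delta\rangle^2+c_2\rho^2-\delta_1\|\Delta\|^2. \tag{22}$$
Only the direction $E$ remains to be controlled. There are two cases.

*Case $\tau\ge K\nu$.* Since $\Lambda\le\Lambda^+$, Lemmas 5(1) and 6(2) give $\langle E,\Lambda E\rangle\le1-c_1/2$. By Cauchy–Schwarz, $\langle E,D\rangle^2\le(1-c_1/2)Q$. By (20), $\langle E,D\rangle$ is within $\delta_1\|\Delta\|$ of $\langle E,\Delta\rangle$. So (22) gives
$$Q-\langle E,\Delta\rangle^2\ge\tfrac12c_1Q-\delta_1\|\Delta\|^2\ge(c-\delta_1)\|\Delta\|^2.$$

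*Case $\tau<K\nu$.* Here $T\le aK\nu$, so $2aT\le c_3/2$ and $\nu^2/T^2\ge(aK)^{-2}$. By (22),
$$Q-\langle E,\Delta\rangle^2\ge c_2\rho^2-(c_3/2+\delta_1)\|\Delta\|^2.$$
By Lemma 6(1),
$$\langle u,\mathcal A\Delta\rangle=(1-\beta)\langle E,\Delta\rangle+\langle W,\Delta_\perp\rangle+O(\delta)\|\Delta\|.$$
Since $\operatorname{rank}\Delta_\perp\le7d$, we have $|\langle W,\Delta_\perp\rangle|\le8\rho$. The choice of $c_3$ now gives $c_2\rho^2+(aK)^{-2}\langle u,\mathcal A\Delta\rangle^2\ge c_3\|\Delta\|^2$.

In both cases, (21) gives (17) once $\delta_0$ is small.

*Part (2).* Let $\Delta_2$ be the compression of $\Delta$ to the orthogonal complements of the column and row spaces of $M$. The remaining components form a space of dimension less than $2rn$. So w.h.p. a standard $G_0$ satisfies, for all $\Delta$,
$$|\langle G_0,\Delta\rangle|\le(\sqrt{2r/d}+o(1))\|\Delta\|+3\|\Delta_2\|_*/d.$$
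Gordon's comparison then gives, w.h.p. and for all $\Delta$,
$$|\mathcal A\Delta|\ge(1-\sqrt{\beta_0})\|\Delta\|-3\|\Delta_2\|_*/d. \tag{23}$$
This event does not depend on the scale.

After rescaling, $\sigma_r(M)\ge n^3$ and $\|\Delta\|_F\le\sqrt d$. Let $X_2$ be $X$ minus its best rank-$r$ approximation. The leading singular projectors of $X$ and $M$ differ by $O(\sqrt d/n^3)$ in operator norm, by Wedin's bound.

Compress $X=M+\Delta$ to the complements of the leading singular spaces of $X$. On the left alone, the compression of $M$ has Frobenius norm at most $2\sqrt d$. Compressing it also on the right gains the factor $O(\sqrt d/n^3)$. Hence both the compression of $\Delta$ and $\Delta_2$ are within $o(1)$ of $X_2$ in nuclear norm.

Put $\Sigma=d^{-1}\sum_{i>r}\min(\sigma_i(X),1)$. Then $\|\Delta_2\|_*/d\le\Sigma+\|\Delta\|^2+o(1)$. For small $\delta_0$, (23) implies
$$\|\Delta\|^2\le C\big(\min(|\mathcal A\Delta|^2,1)+\Sigma\big)+o(1).$$
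On the other hand, $\omega(\sigma_r(X))=o(1)$, and A2 gives $t\omega(t)\ge\min(t,1)/3$. Therefore $\langle S,\Delta\rangle\ge2\Sigma/3-o(1)$ for all $S\in\partial R_1(X)$. The loss contributes at least $c\min(|\mathcal A\Delta|^2,1)-C\delta$ to $\langle G,\Delta\rangle$. This proves (16) and (17). ∎

### 3.4. Following the Basins

We now show that IRNN cannot leave the basin around an anchor.

For a step $X\to X^+$ with $\ell=\ell_\gamma(\mathcal AX-b)$, consider the matrix $[\mu(X-X^+)-\mathcal A^*(\mathcal AX-b)]/\ell$. It has the singular vectors of $X^+$ and singular values $\min(w_i,\mu y_i)/\ell$. So it is within $2a\|X^+-X\|/\gamma$ of $\partial R_\gamma(X^+)$. Also $\ell\ge\nu\gamma$, and $\nabla\ell_\gamma$ is $(\nu\gamma)^{-1}$-Lipschitz. It follows that
$$\operatorname{dist}(0,\partial F_\gamma(X^+))\le C\mu\|X^+-X\|/\gamma.$$
We choose $\delta_*=\delta/C$. Every output $X_k$ then has a subgradient of norm at most $\delta$.

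An anchor $\hat X$ at scale $\gamma$ *serves* stage $k$ if $|\log(\gamma_k/\gamma)|\le\delta$ and $|e|\le\delta\gamma$. Its *ball* $\mathcal B$ is the closed ball of radius $\delta_0\gamma/8$ around $\hat X$.

**Lemma 7.** *Let $\delta$ and $d/n$ be small, and assume the bounds on $\mathcal A$ from Section 3.1.*

1. *If stage $k$ is served and $X_k\in\mathcal B$, then $\|X_k-\hat X\|\le C\sqrt\delta\,\gamma$.*
2. *If stages $k-1$ and $k$ are served and $X_{k-1}\in\mathcal B$, then $X_k\in\mathcal B$ and stage $k$ takes at most $Cn/d$ steps. The same holds for a served stage $0$ if $0\in\mathcal B$ and $|b|\le C\delta\gamma$.*

**Proof.** Take $\gamma=1$. Part (1) follows from (17).

For a served stage, write $F=F_{\gamma_k}$. We claim that
$$F(X)\ge\min_{\mathcal B}F+\tfrac{c_0}4\|X-\hat X\|^2-C\delta\qquad(X\in\mathcal B). \tag{24}$$
Let $\hat X+\Delta$ minimize $F-\frac{c_0}4\|\cdot-\hat X\|^2$ on $\mathcal B$. Then $F$ has a subgradient $G=(c_0/2-t)\Delta$ there, where $t\ge0$ and $t=0$ in the interior. On the boundary, (16) gives $c_0/2-t\ge-5$. In either case $\|G\|\le\delta_0$, so (17) gives $\|\Delta\|^2\le C\delta$. This proves (24).

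By part (1) and (24), $X_{k-1}$ is within $C\sqrt\delta$ of a minimizer of $F_{\gamma_{k-1}}$ on $\mathcal B$. By weak convexity and its small subgradient, its value is within $C\delta$ of the minimum. The estimates at the start of the proof of Theorem 2 show that $F_{\gamma_k}-F_{\gamma_{k-1}}$ oscillates by at most $C\delta$ on $\mathcal B$. So stage $k$ starts within $C\delta$ of $\min_{\mathcal B}F$. For stage $0$, the same follows from $F\ge\nu\gamma_0$ and $F(0)\le\nu\gamma_0+|b|$.

By (5) and (24), every iterate in $\mathcal B$ is within $C\sqrt\delta$ of $\hat X$. It also has $\ell\le C$. Indeed, $F(X)\le F(\hat X)+C\delta$, and the rank bound on $\hat X$ gives $R_{\gamma_k}(\hat X)-R_{\gamma_k}(X)\le C\|X-\hat X\|$.

The next step therefore has length at most
$$C\big(\|\mathcal A\|_{\rm op}+\sqrt{n/d}\big)/\mu\le C\sqrt{d/n},$$
so it remains in $\mathcal B$. By (5), each nonfinal step decreases $F$ by at least $c\delta_*^2/\mu$. With $\delta$ fixed, there are $O(\mu)=O(n/d)$ steps. ∎

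**Proof of Theorem 1.** Fix a small $\delta$ and the corresponding $m$. We choose $h\le\delta/10$ below. Let $k_*$ be the first index with $\gamma_{k_*}\le\sigma_r(M)/n^3$.

First, we connect the scales by calibrated states. For $\gamma\in[\gamma_{k_*},\gamma_0]$, define $\mathsf M$ and $\mathsf B$ using the matrix $M/\gamma$. They are continuous in $(\gamma,\tau,\beta)$ and have three further properties.

- By Lemma 3, $\mathsf B\in[0,\beta_0]$.
- By Lemmas 2(3) and 4, $\mathsf M\le(\alpha+\varepsilon/2)r/d+o(1)<1$ at $\tau=\tau_0$.
- As $\tau\to0$, $\tau^2\mathsf M$ tends to $\|M/\gamma-\eta(M/\gamma)\|^2>0$, uniformly in $\gamma$ and $\beta$. So $\mathsf M>1$ at some small $\tau_1$.

Apply Browder's theorem to the map $(\tau,\beta)\mapsto(\tau\sqrt{\mathsf M},\mathsf B)$, with its first coordinate clipped to $[\tau_1,\tau_0]$. All its fixed points are calibrated. We obtain a connected set of calibrated triples $(\log\gamma,\tau,\beta)$ that joins $\gamma_0$ to $\gamma_{k_*}$.

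An $h$-net of this set yields a deterministic chain $\pi_0,\dots,\pi_I$ between these two scales. Consecutive triples are within $3h$, and $I\le Ch^{-2}(k_*+1)$. The scales along the chain need not be monotone.

By Theorem 2 and a union bound, all the associated matrices $\hat X^{(i)}$ are anchors, and Theorem 2(2) holds as well. Once $h$ is fixed, this event has the probability stated in the theorem. It does not depend on $e$.

Second, consecutive anchors are close. In common units, their runs of (13) have initial points and coefficients that differ by $O(h)$. Their shrinkers differ in supremum norm by a quantity tending to zero with $h$. Both runs obey the rank bounds of Lemma 6. Apply (4) and (9) for the $m+1$ steps. For small $h$, we obtain $\|\hat X^{(i+1)}-\hat X^{(i)}\|\le\delta\gamma(\pi_i)$.

Third, we identify the ends of the chain. At $\pi_0$, in units of $\gamma_0$, we have $\|M\|\le\delta$. Calibration and the Lipschitz bound on $\eta$ give
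$$\tau\le(1+L)\|M\|+(\mathbb E\|\eta(\tau W)\|^2)^{1/2}=(1+L)\|M\|+o(\tau).$$
Hence $\|\hat X^{(0)}\|\le C\delta\gamma_0$. At $\pi_I$ we must have $\tau<\delta$. Otherwise Lemma 4, with all $\theta_l\ge n^3$, would give $\mathsf M=2r/d+o(1)<1$. Hence $\|\hat X^{(I)}-M\|\le2\delta\gamma_{k_*}$.

Now fix a target stage $k$ satisfying the noise condition. Let $k_i$ be the stage nearest to $\pi_i$ in $\log\gamma$, so that $|k_{i+1}-k_i|\le4$. We follow the chain until the target is first reached, and prove two statements by induction:

- $X_{k_i}$ is within $C\sqrt\delta\,\gamma_{k_i}$ of $\hat X^{(i)}$;
- every stage $j\ge1$ reached so far satisfies $\|X_j-X_{j-1}\|\le C\sqrt\delta\,\gamma_j$.

Lemma 7 starts the induction. If $k_{i+1}>k_i$, then $X_{k_i}$ lies in the ball of $\hat X^{(i+1)}$, and Lemma 7 applies to each intervening stage. If $k_{i+1}\le k_i$, the second statement puts $X_{k_{i+1}}$ in that ball, and Lemma 7(1) applies. The constants do not accumulate, because Lemma 7(1) resets them at every step.

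If the target lies beyond $k_*$, we continue with $M$ as the anchor at each later scale.

Thus every stage up to the target takes at most $Cn/d=Cn^2/N$ steps. Its output is within $C\sqrt\delta\,\gamma$ of an anchor at a scale $\gamma$ that serves it. That anchor is within $\gamma/2$ of $M$. Therefore $\|X_k-M\|\le\gamma_k$, which is the stated Frobenius bound. ∎

## 4. Extension to Other Problems

Theorem 1 also covers approximately low-rank matrices. Suppose the unknown is a fixed matrix $M+M'$, where $M$ is its best rank-$r$ approximation. Treat $\mathcal AM'$ as noise; w.h.p. its Euclidean norm is at most $2\|M'\|_F$. If $\gamma_0$ is large enough and we stop at the last stage allowed by the theorem, then
$$\|X_k-(M+M')\|_F\le C\big(\|M'\|_F+\|e\|_2\big).$$
This uses the same $(\alpha+\varepsilon)rn$ measurements.

The recovery guarantee also extends to other solvers. The proof uses only three properties of a stage:

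- $F_\gamma$ does not increase;
- each step has length at most $c\gamma$ in $\|\cdot\|$;
- the output has a subgradient of norm at most $\delta$.

Any method with these properties follows the same basins and reaches the same sample size.

## 5. Conclusions and Future Work

With Gaussian measurements, IRNN with continuation removes the factor of three between the nuclear norm and the degrees of freedom of a low-rank matrix. Formula (2) gives a sufficient sample size for each penalty satisfying A1 and A2. For the Logarithm penalty, that size is within about one percent of optimal.

The result has limits. It concerns square matrices with $N\le cn^2$, and its constants are not tuned for practice. It proves recovery without proving that the intermediate iterates are global minimizers. It does not cover bounded penalties such as SCAD and MCP, which violate A2, or the entrywise sampling used in the experiments of [16]. For entrywise sampling, the main missing step is a replacement for the Gaussian comparison in Lemma 6.
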